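\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfX}{\mathbf{X}}

\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}

\begin{document}

\title{Counting corners for rejection sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Langevin and Waese-Perlman proved that, for increasing functions of $n$
variables, the worst-case expected number of bits needed to decide one trial of
rejection sampling is between $n+1$ and $2(n+1)^2$. We give a simpler proof.
Their exact upper bound follows from one observation: every interior vertex of a
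grid is a corner of its own cell on which the trial is decided. Their lower
bound follows by looking at two corners of a box. A short additional argument
shows that the true order of growth is $n\log n$.
\end{abstract}

\section{Introduction}

Suppose that we want to know whether a uniform point of the unit square lies
under a given increasing curve. After reading three bits of each coordinate, we
know which square of an $8\times8$ chessboard contains the point. How likely is
it that we can already answer?

The usual approach is to count the squares that the curve crosses. It is easier
to count the other ones. The board has $49$ interior vertices. When a vertex is
on or under the curve, the square to its lower right is under the curve. When a
vertex is above the curve, so is the square to its upper left. No square is named
twice, so we can answer with probability at least $49/64$. This argument works
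unchanged in every dimension, and it is the main idea of this paper.

\subsection{Rejection sampling}

Von Neumann's rejection method \cite{von,dev} samples from a density
proportional to a function $f:[0,1)^n\to[0,1)$. A trial draws a uniform point
$(\bfX,X_{n+1})$ of $[0,1)^{n+1}$ and accepts $\bfX$ if $X_{n+1}<f(\bfX)$.
Devroye and Gravel \cite{dg} studied the method when randomness comes one bit at
a time. Langevin and Waese-Perlman \cite{lw} asked how few bits a trial needs
when $f$ is \emph{increasing}, meaning that $f(\bfx)\le f(\bfx')$ whenever
$\bfx\le\bfx'$ in every coordinate.

\subsection{The setup}

We use the model of \cite{lw}, and we write $d=n+1$ throughout. Let $\calF_n$ be
the set of increasing functions from $[0,1]^n$ to $[0,1)$. An algorithm knows $f$
and learns about a point $(\bfx,x_d)\in[0,1)^d$ by making \emph{cuts}. A cut
reveals the next binary digit of one coordinate, chosen according to the digits
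seen so far. After $\ell$ cuts, the points that agree with these digits form the
\emph{feasible set}
\[
  S=[a_1,b_1)\times\dots\times[a_d,b_d),
\]
a box of volume $2^{-\ell}$. We put $\bfa=(a_1,\dots,a_n)$ and
$\bfb=(b_1,\dots,b_n)$.

The function $f$ \emph{crosses} $S$ if each of the inequalities $x_d<f(\bfx)$ and
$x_d>f(\bfx)$ holds on a part of $S$ of positive measure. An algorithm is allowed
to halt exactly when $f$ does not cross its feasible set.\footnote{This is the
condition used in the proofs of \cite{lw}. That paper also describes halting by a
test at two corners with strict inequalities. These must be read as weak, as in
\eqref{eq:corner}. Otherwise the constant function $1/2$ would cost the algorithm
$ALT_1$ of Section~\ref{ub} six bits on average, while the bound
\eqref{eq:main} equals five.} Let $\calA_n$ be the set of such algorithms. We
denote the number of cuts made by $A$ by $|A(f,\bfx,x_d)|$, or by $|A(f)|$ when
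the point is uniformly random.

\subsection{The problem and our results}

The quantity of interest is
\[
  \calB(n)=\inf_{A\in\calA_n}\ \sup_{f\in\calF_n}\E|A(f)|.
\]
The main result of \cite{lw} is that $d\le\calB(n)\le2d^2$. It comes from an
explicit series bounding the cost of one algorithm, and from a function that
forces $d$ cuts on every input. We prove both statements in full, as
Theorems~\ref{thm:ub} and~\ref{thm:lb}.

The proof of the series bound in \cite{lw} selects a family of boundary cells of
a grid and grows a diagonal from each one. It then shows that a diagonal holds at
most one crossed cell, checks that the diagonals cover the grid, and counts them.
The same decomposition is used for weak antichains \cite[Section~1]{empr} and for
approximating monotone functions from their values at interior grid points
\cite[Theorem~2.1]{kun}. The inequality in Proposition~\ref{pro} is therefore
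known. Our contribution is its proof, in which one injection replaces all of
these steps. We know of no earlier use of this injection. For
Theorem~\ref{thm:lb} we keep the function of \cite{lw} and shorten the argument,
removing the case analysis on the uncut coordinate.

It is conjectured in \cite{lw} that both bounds can be improved. Summing the
series gives $O(n\log n)$ at no extra cost, and Theorem~\ref{thm:log} gives a
lower bound of the same order. That theorem is not used in the other proofs.

We note that a bound of $4d$ bits per trial is stated for monotone densities in
Section~4 of the arXiv version of \cite{dg}. The count behind it follows the
graph along one coordinate, and does not allow for the variation of $f$ across a
cell in the others. Theorem~\ref{thm:log} shows that no linear bound holds for
all $n$.

\subsection{Preliminary results}

For a random variable $N$ with values in $\{0,1,\dots,\infty\}$, we have the
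standard identity
\begin{equation}\label{eq:tail}
  \E N=\sum_{\ell\ge0}\PR(N>\ell).
\end{equation}

For the lower bounds, observe that if $f\in\calF_n$ is continuous and does not
cross $S$, then
\begin{equation}\label{eq:corner}
  f(\bfb)\le a_d\qquad\text{or}\qquad b_d\le f(\bfa).
\end{equation}
Indeed, if both fail, then $f(\bfx)-x_d$ is positive near the corner $(\bfb,a_d)$
and negative near the corner $(\bfa,b_d)$.

\section{An upper bound for $\calB(n)$}\label{ub}

The alternating algorithm $ALT_n$ of \cite{lw} cuts the coordinates in the order
$1,\dots,d,1,\dots,d,\dots$ and halts as soon as it is allowed to. Splitting each
coordinate axis into half-open intervals divides $[0,1)^d$ into a \emph{grid} of
\emph{cells}. A vertex of the grid is \emph{interior} if it lies in $(0,1)^d$.

\begin{pro}\label{pro}
Let $f:[0,1)^n\to[0,1)$ be increasing. Every grid has at least as many cells not
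crossed by $f$ as it has interior vertices.
\end{pro}

\begin{proof}
Let $(\bfv,v_d)$ be an interior vertex. If $v_d\le f(\bfv)$, give it the adjacent
cell on which $\bfx\ge\bfv$ and $x_d<v_d$. Throughout that cell,
\[
  x_d<v_d\le f(\bfv)\le f(\bfx).
\]
Otherwise give it the opposite cell, on which $\bfx\le\bfv$ and $x_d\ge v_d$.
Throughout that cell,
\[
  f(\bfx)\le f(\bfv)<v_d\le x_d.
\]
Either way the cell lies on one side of the graph, and this side determines which
of its corners received it. So no cell is given out twice.
\end{proof}

\begin{thm}\label{thm:ub}
For every increasing $f:[0,1)^n\to[0,1)$,
\begin{equation}\label{eq:main}
  \E|ALT_n(f)|\le\sum_{k\ge0}\sum_{i=0}^{n}
  \Bigl(1-\frac{(2^{k+1}-1)^i(2^k-1)^{d-i}}{2^{kd+i}}\Bigr).
\end{equation}
Consequently $\calB(n)\le d(\lceil\log_2d\rceil+2)\le2d^2$.
\end{thm}

\begin{proof}
The first $kd+i$ digits in the alternating order select a uniformly random cell
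of a grid with $2^{kd+i}$ cells and $(2^{k+1}-1)^i(2^k-1)^{d-i}$ interior
vertices. The algorithm makes more than $kd+i$ cuts only if this cell is crossed.
Proposition~\ref{pro} and \eqref{eq:tail} now give \eqref{eq:main}.

Each summand is at most $1-(1-2^{-k})^d\le\min(1,d2^{-k})$. Using the bound $1$
for $k<\lceil\log_2d\rceil$ and the bound $d2^{-k}$ for the remaining $k$ gives
the second claim.
\end{proof}

\section{Lower bounds for $\calB(n)$}\label{lb}

With $\varepsilon=2^{-d}$, the hard function of \cite{lw} can be written as
\[
  h_n(\bfx)=(1-\varepsilon)\min(1,x_1/\varepsilon,\dots,x_n/\varepsilon).
\]
It is continuous and belongs to $\calF_n$.

\begin{thm}\label{thm:lb}
We have $|A(h_n,\bfx,x_d)|\ge d$ for all $A\in\calA_n$ and all
$(\bfx,x_d)\in[0,1)^d$. Consequently $\calB(n)\ge n+1$.
\end{thm}

\begin{proof}
Suppose that $A$ halts on $S$ after fewer than $d$ cuts. Every side of $S$ is
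longer than $\varepsilon$, so $h_n(\bfb)=1-\varepsilon>a_d$. By
\eqref{eq:corner}, we get $0<b_d\le h_n(\bfa)<1$. Hence $b_d<1$ and
$a_1,\dots,a_n>0$. All $d$ coordinates have thus been cut, a contradiction.
\end{proof}

This completes the proof of the results of \cite{lw}. To close the gap between
the bounds, we use a diagonal hyperplane. This is a standard hard example for
monotone functions (see \cite[Section~2.2]{kun}). We average a linear function
over the sets on which the algorithm halts, as is done for Boolean decision trees
in \cite{os}.

\begin{thm}\label{thm:log}
For all $n\ge1$, we have $\calB(n)\ge\frac d2\log_2(3d)$.
\end{thm}

\begin{proof}
Let $L(\bfx)=x_1+\dots+x_n-(n-1)/2$. The random variable $Z=L(\bfX)-X_d$ has mean
$0$ and variance $d/12$. Fix an integer $m\ge1$, and truncate $L$ to the
continuous function
\[
  g=\max\bigl(0,\min(1-2^{-m},L)\bigr)\in\calF_n.
\]
Let $A\in\calA_n$ and $T=|A(g)|$.

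Suppose that $A$ halts on $S$ after $t<m$ cuts. Then $a_d<1-2^{-m}$ and $b_d>0$,
so \eqref{eq:corner} for $g$ implies that $L(\bfb)\le a_d$ or $b_d\le L(\bfa)$.
Thus $Z$ does not change sign on $S$. Its values on $S$ fill an interval of
length $\sum_j(b_j-a_j)$, and its mean on $S$ is the midpoint of that interval.
Since $S$ has volume $2^{-t}$, the inequality of arithmetic and geometric means
gives
\[
  \E\bigl[\,|Z|\bigm|S\,\bigr]\ge\frac12\sum_{j=1}^d(b_j-a_j)
  \ge\frac d2\,2^{-t/d}.
\]
These sets $S$ partition the event $\{T<m\}$, so
\[
  \E\bigl[2^{-T/d}\mathbf 1_{T<m}\bigr]\le\frac2d\,\E|Z|
  \le\frac2d\sqrt{\frac d{12}}=\frac1{\sqrt{3d}}.
\]
By Jensen's inequality, with the convention $2^{-\infty}=0$,
\[
  2^{-\E[T]/d}\le\E\bigl[2^{-T/d}\bigr]\le\frac1{\sqrt{3d}}+2^{-m/d}.
\]
As $A$ was arbitrary, $\calB(n)\ge-d\log_2\bigl((3d)^{-1/2}+2^{-m/d}\bigr)$. Now
let $m\to\infty$.
\end{proof}

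\section{Conclusion}

The fraction in the bound of Langevin and Waese-Perlman is the number of interior
vertices of a grid divided by its number of cells, and the bound holds because
each such vertex accounts for a different decided cell. Together with
Theorem~\ref{thm:log}, it gives
\[
  \frac d2\log_2(3d)\le\calB(n)\le d\bigl(\lceil\log_2d\rceil+2\bigr),
\]
so $\calB(n)=\Theta(n\log n)$. We have not determined the leading constant, nor
the exact value of $\calB(n)$ for small $n$.

\end{document}
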